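# On the Equivalence of Certain Parallel-Machine and Open-Shop Problems with Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bräsel and Shakhlevich proved that the preemptive open shop with $m$ machines and unit operations is equivalent to preemptive scheduling of jobs of length $m$ on $m$ identical machines. A simpler proof is given, which does not decompose the schedule into states. The Gantt chart is cut only at the completion times, and each part is replaced by $m$ reduced copies of itself. Preemptions may occur at arbitrary real times, all completion times are preserved exactly, and the complexity bound of the original transformation is retained. A short proof of the same authors' reduction to minimization on polytopes, for nondecreasing objective functions, is also given.

**Keywords:** open shop, identical parallel machines, preemption, equivalent problems, solution region.

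## 1 Introduction

Jobs $J_1,\dots,J_n$ are to be processed on machines $M_0,\dots,M_{m-1}$. Machine numbers are taken modulo $m$. A *piece* consists of a job, a machine and a time interval $(x,y]$ with real $0\le x<y$. A *schedule* $s$ is a finite set of pieces such that two pieces with the same job or the same machine never overlap in time. Every job has positive total processing time, and its completion time $C_i(s)$ is the right end of its last piece.

In the notation of Graham et al. [5], two problems are considered.

- *Problem A* is $P\mid pmtn\mid F$. The pieces of $J_i$ must have total length $p_i$.
- *Problem B* is $O\mid pmtn\mid F$. The pieces of $J_i$ on $M_k$ must have total length $p_{ik}$.

The objective $F$ is a function of the completion times. *Problem A′* is the case $p_i=m$ of Problem A, and *Problem B′* is the case $p_{ik}=1$ of Problem B. (The introduction of [2] has $p_i=1$ for Problem A′. The value needed for the equivalence, and used in the proof there, is $p_i=m$.) Two problems are *equivalent* if every schedule of either one can be converted by an algorithm into a schedule of the other with the same completion times.

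For schedules whose pieces have integer ends, Problems A′ and B′ were shown to be equivalent by Brucker et al. [3], by means of bipartite edge colouring; see also Tautenhahn [7]. Bräsel and Shakhlevich [2, Theorem 3] proved the equivalence for arbitrary preemption times, and theirs is the simplest proof known to us. They write a schedule as a sequence of *states*, that is, periods in which nothing changes on any machine. Their splitting rule divides every state into $m$ substates and prescribes a cyclic machine order for each job of the state.

We keep their cyclic shift and show that the states are unnecessary. The shift can be applied at once to everything between two consecutive completion times, whatever happens there. Feasibility is then inherited from the given schedule. Cutting the time axis at deadlines is a standard device (Horn [6], Cho and Sahni [4]), and so is time-sharing between several schedules. No result of these papers is used in the proofs.

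Section 2 proves the equivalence. Section 3, which is independent of it, treats the theorem of [2] underlying the description of the solution region. Section 4 compares the proofs.

## 2 The Equivalence of Problems A′ and B′

### 2.1 The transformation

Let $s_a$ be a schedule of Problem A, and let $t_1<\dots<t_w$ be its distinct completion times. Put $t_0=0$ and call the intervals $(t_{j-1},t_j]$ *windows*.

**Algorithm 1:** Construction of an open-shop schedule $s_b$

S1: cut the pieces of $s_a$ at $t_1,\dots,t_w$;

S2: **for** each window **do** replace its Gantt chart by $m$ consecutive copies, numbered $r=0,\dots,m-1$, each shrunk in time by the factor $m$;

S3: in copy $r$, rename every machine $M_k$ as $M_{k+r}$.

Explicitly, a piece $(x,y]$ of $J_i$ on $M_k$ in the window $(a,b]$ gives, for each $r$, a piece $(f_r(x),f_r(y)]$ of $J_i$ on $M_{k+r}$, where

$$f_r(t)=a+\frac{r(b-a)+(t-a)}{m}.$$

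**Theorem 1** *Problem A with processing times $p_i$ is equivalent to Problem B with processing times $p_{ik}=p_i/m$. In particular, Problems A′ and B′ are equivalent.*

**Proof:** A schedule of this open-shop problem processes $J_i$ for a total time $p_i$, so it is already a schedule of Problem A. Conversely, let Algorithm 1 transform $s_a$ into $s_b$.

1. *There are no conflicts.* Different copies occupy disjoint time intervals. Within one copy, only the time scale and the names of the machines have changed.

2. *The processing times are correct.* A piece of length $\ell$ becomes $m$ pieces of length $\ell/m$, one on each machine. Hence $J_i$ receives $p_i/m$ on each machine.

3. *The completion times are unchanged.* The time $b=C_i(s_a)$ is the right end of a window. No work leaves its window, so $J_i$ is not processed after $b$. The piece of $J_i$ that ends at $b$ has a last copy that also ends at $b$. ∎

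### 2.2 Complexity and additional constraints

Suppose that $s_a$ is given, as in [2], by $q$ states of positive duration. If a state lists only its jobs, we place them on distinct machines arbitrarily. The windows are found by marking the last state of each job. Every state lies in one window and supplies at most $m$ pieces, each of which is copied $m$ times. Algorithm 1 therefore takes $O(qm^2)$ operations, which is the bound of [2].

Suppose instead that $s_a$ is given by its $N$ pieces. Each of $t_1,\dots,t_{w-1}$ is the end of a piece, so it cuts at most $m-1$ others. Thus $s_b$ has at most

$$m\bigl(N+(m-1)(n-1)\bigr)$$

pieces. For $N\ge nm$ this is at most $2mN$. By comparison, the splitting rule writes $m^2$ pieces for every state with $m$ jobs, and the number of such states can be of order $N$.

The proof of Theorem 1 remains valid if finitely many further cut points are added in Step S1. Since no work crosses a cut point, release dates are respected if they are added to the cuts. Due dates and precedence constraints between jobs need no extra cuts, because the completion times are preserved and are themselves cut points. Cutting at every state boundary recovers the splitting rule of [2], up to the initial placement of the jobs in each state.

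### 2.3 An example

Let $m=2$, $n=3$ and $p_i=2$. In Fig. 1 each symbol represents a quarter of a time unit. Digits are job numbers, dots are idle time, and bars mark the windows.

```
s_a   M0  |11111111|22|2222|
      M1  |22333333|33|....|

s_b   M0  |11112333|23|22..|
      M1  |23331111|32|..22|
```

Fig. 1 *Algorithm 1 applied to a schedule with $(C_1,C_2,C_3)=(2,\ 7/2,\ 5/2)$*

The preemption of $J_2$ at time $1/2$ causes no cut. It is copied with the rest of the first window.

## 3 The Solution Region of Problems A and B

For Problem B, a state is now a nonempty set of job–machine pairs in which no job and no machine is repeated. For Problem A, it is a nonempty set of at most $m$ jobs, placed on distinct machines arbitrarily. Let $Q$ be the set of vectors $\tau\ge0$ of state durations that satisfy

$$\sum_{h\ni J_i}\tau_h=p_i\ \text{ for all } i\quad\text{(Problem A)},\qquad
\sum_{h\ni (J_i,M_k)}\tau_h=p_{ik}\ \text{ for all } i,k\quad\text{(Problem B)}.$$

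Every variable occurs in some equation, so $Q$ is a polytope.

Following [2], let $H_l$ be the set of states whose smallest job number is $l$. For $\tau\in Q$, let $s(\tau)$ run the states without gaps in the order $H_1,\dots,H_n$, with any fixed order inside each $H_l$. This schedule is feasible by the definition of $Q$. Put

$$D_i(\tau)=\sum_{h\in H_1\cup\dots\cup H_i}\tau_h .$$

Job $J_i$ occurs only in states of $H_1\cup\dots\cup H_i$, and so

$$C_i(s(\tau))\le D_i(\tau)\qquad\text{for all }\tau\in Q. \tag{1}$$

The next statement gives the transformation of [2, Theorem 1]. It is proved there in two stages, by merging repeated states and then shifting states interval by interval. Baptiste et al. [1, Claim 9] obtain a related statement by exchanging adjacent blocks. A direct count replaces these rearrangements.

**Theorem 2** *Let $\bar s$ be a schedule of Problem A or B with $C_1(\bar s)\le\dots\le C_n(\bar s)$, and let $\tau_h$ be the total time it spends in state $h$. Then $\tau\in Q$ and*

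$$C_i(s(\tau))\le D_i(\tau)\le C_i(\bar s),\qquad 1\le i\le n .$$

**Proof:** Feasibility of $\bar s$ gives $\tau\in Q$, and the first inequality is (1). A state in $H_l$ with $l\le i$ contains $J_l$, so $\bar s$ can be in this state only up to time $C_l(\bar s)\le C_i(\bar s)$. Hence $D_i(\tau)$ is the length of a subset of $(0,C_i(\bar s)]$. ∎

The jobs need not finish in the same order in $s(\tau)$ as in $\bar s$, but only the upper bounds are required. For a job order $\pi$, let $D_i^\pi(\tau)$ be the total duration of the states that contain $J_i$ or a job preceding it in $\pi$. If $F$ is nondecreasing, then

$$\inf_s F\bigl(C_1(s),\dots,C_n(s)\bigr)=\min_\pi\ \inf_{\tau\in Q}F\bigl(D_1^\pi(\tau),\dots,D_n^\pi(\tau)\bigr).$$

Indeed, after renumbering the jobs, (1) gives "$\le$", and Theorem 2 applied to each schedule in its own completion order gives "$\ge$". This is the reduction of [2] to $n!$ minimization problems on polytopes.

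## 4 Concluding Remarks

The proof of the equivalence in [2] is already short, and its cyclic shift remains the essential idea. The present proof simplifies it in three respects.

- The splitting rule needs a common subdivision of all machines into states. Algorithm 1 needs only the completion times.
- The splitting rule enumerates the jobs of each state and builds a table of machine orders, which must be checked for conflicts. Algorithm 1 copies a chart that is already free of conflicts.
- In [2] the processing times are recovered by summing over the states that contain a job. Here the required balance holds for every single piece.

Like the splitting rule, Algorithm 1 may turn an integer schedule into a noninteger one. It therefore does not replace the results of [3, 7] when a nonpreemptive open-shop schedule is required.

## References

[1] BAPTISTE P., BRUCKER P., CHROBAK M., DÜRR C., KRAVCHENKO S.A., SOURD F.: *The complexity of mean flow time scheduling problems with release times*, arXiv:cs/0605078, 2006.

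[2] BRÄSEL H., SHAKHLEVICH N.: *On the solution region for certain scheduling problems with preemption*, Universität Kaiserslautern, Fachbereich Mathematik, Preprint Nr. 271, 1996.

[3] BRUCKER P., JURISCH B., JURISCH M.: *Open shop problems with unit time operations*, ZOR, 1993, 37, P. 59–73.

[4] CHO Y., SAHNI S.: *Preemptive scheduling of independent jobs with release and due times on open, flow and job shops*, Operations Research, 1981, 29, P. 511–522.

[5] GRAHAM R.L., LAWLER E.L., LENSTRA J.K., RINNOOY KAN A.H.G.: *Optimization and approximation in deterministic sequencing and scheduling: A survey*, Ann. Discrete Math., 1979, 5, P. 287–326.

[6] HORN W.A.: *Some simple scheduling algorithms*, Naval Research Logistics Quarterly, 1974, 21, P. 177–185.

[7] TAUTENHAHN T.: *Open-shop Probleme mit Einheitsbearbeitungszeiten*, PhD thesis, Otto-von-Guericke-Universität Magdeburg, 1993 (in German).
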